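# Spin-Glass Bottlenecks of Quantum Annealing Survive Changes of Path

Claude

*Autonomous unpublished manuscript*

**Avoided level crossings inside the spin glass phase slow down adiabatic quantum annealing, and many modified annealing paths have been proposed to remove them. Here I prove two obstructions for the Sherrington–Kirkpatrick model with Gaussian longitudinal fields of any non-zero variance. Consider any path that starts from strong local fields, with a driver that flips a bounded number of spins at a time and has bounded strength per spin. It may be non-stoquastic, use ancillas, and be designed with unlimited computing power from a copy of the instance carrying Gaussian errors of relative size $N^{-1/2}$. With a probability bounded below independently of the path and of $N$, its minimum gap is at most $\mathrm e^{-c\sqrt N}$. The probability tends to one if the path is independent of the instance, has no ancillas, and ends with individually controlled transverse fields, with or without multi-spin catalysts of comparable strength. These are bounds on gaps, and they do not restrict non-adiabatic protocols.**

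Quantum annealing (QA) [1,2] seeks the maximum of a function $\mathcal E$ of $N$ Ising spins by following the ground state of

$$\hat H(s)=-\mathcal E(\hat\sigma^z)+\hat D(s),\qquad 0\le s\le1, \tag{1}$$

while the driver $\hat D$ is switched off. The usual driver is a uniform transverse field. The speed at which the ground state can be followed is limited by the gap $\Delta E(s)$ between the two lowest levels.

Small gaps can occur far from any phase transition, when two distant valleys exchange order [3,4]. Knysh [5] analysed this mechanism in the two-pattern Gaussian Hopfield model, found stretched-exponentially small gaps, and argued that the Sherrington–Kirkpatrick (SK) model behaves similarly. He closed by asking whether such bottlenecks can be circumvented, for instance by controlling the field on each spin separately.

There are grounds for hope. Random changes of path remove certain constructed crossings [6], and suitably tuned paths avoid perturbative crossings for the independent set problem [7]. Inhomogeneous fields [8] and non-stoquastic catalysts [9] eliminate first-order transitions in mean-field ferromagnets.

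For spin glasses, the evidence about these remedies is numerical or heuristic [10,11], and the gap of the standard path is still studied by simulation [12]. Rigorous bounds are available for a fixed path on constructed instances [13], and for arbitrary drivers when the objective has been scrambled so that it has no structure [14]. I know of no published bound for a random two-body ensemble that holds uniformly over drivers.

This manuscript gives such a bound for the SK model in random fields. For that model it answers the question of ref. 5 in the negative, within the classes of paths defined below.

## Results

**Summary.** An arbitrary path cannot be solved, so the argument compares instances. Near an instance with three distant, almost degenerate valleys, I construct three instances, each favouring one valley. Their objectives differ by quadratic polynomials of size $O(1)$. No common path can anneal all three. When one of the ground states begins to leave its valley, the variational principle places a barrier of height at least one and width $\Omega(N)$ around it. As in ref. 5, the effective mass is of order $N$, so the tunnelling exponent is at least of order $\sqrt N$.

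A copy with errors of size $N^{-1/2}$ cannot reliably distinguish the three instances. This gives Theorem 1. For Theorem 2, I prove a form of transverse field chaos. It allows the construction to be repeated in many orthogonal directions in the space of instances.

**Model and paths.** Fix $h>0$. An instance is a standard Gaussian vector $G=((J_{ij})_{i<j},(g_i))$, with objective

$$\mathcal E_G(\sigma)=\frac1{\sqrt N}\sum_{i<j}J_{ij}\sigma_i\sigma_j+h\sum_i g_i\sigma_i .$$

Functions of $\sigma\in\{\pm1\}^N$ are identified with diagonal operators. The ratio $\|\mathcal E_G\|/N$ is bounded in $L^2$, and is at most a constant $C_0(h)$ with probability tending to one.

The driver is Hermitian and continuous in $s$. It may also act on finitely many ancillas. Write $\hat D=\sum_S\hat D_S$, where $\hat D_S$ collects the matrix elements that flip exactly the problem spins in $S$. A path is *admissible*, with range $r$ and strength $\Lambda\ge1$, if the following hold.

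1. For all $s$, $\hat D_S=0$ when $|S|>r$, and $\sum_{S\ne\emptyset}\|\hat D_S\|\le\Lambda N$.
2. $\hat D(1)$ acts only on the ancillas.
3. $\hat D(0)=-\sum_i\boldsymbol\Gamma_i\cdot\hat{\boldsymbol\sigma}_i+\hat D'+\hat D''$. Here $|\boldsymbol\Gamma_i|\ge\Gamma$ for some $\Gamma\ge\Gamma_*$, the operator $\hat D'$ acts only on the ancillas, and $\|\hat D''\|\le\Gamma N/\Gamma_*$.

The initial fields may point in any direction, so warm starts and adiabatic reverse annealing are included. Between the endpoints, $\hat D_\emptyset$ is unrestricted. Call an objective *blocked* on a path if

$$\min_s\Delta E(s)\le C_*\Lambda N\exp\Bigl(-\frac{c_*}{r}\sqrt{N/\Lambda}\Bigr). \tag{2}$$

The positive constants $\Gamma_*,c_*,C_*$ depend only on $h$ and are fixed in the proof of Lemma 1. The parameters $r$ and $\Lambda$ may grow with $N$. The bound is superpolynomially small whenever $r^2\Lambda=o(N/\log^2N)$.

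The designer of the path sees a noisy copy $\tilde G$ of the instance, defined by

$$G=\sqrt{1-\kappa^2/N}\;\tilde G+\kappa G'/\sqrt N, \tag{3}$$

where $\tilde G$ and $G'$ are independent standard Gaussian vectors.

**Theorem 1.** *For all $h,\kappa>0$ there are $p>0$ and $N_0$ with the following property. If $N\ge N_0$, and an admissible path is chosen as any measurable function of $\tilde G$ and independent randomness, then $\mathcal E_G$ is blocked with probability at least $p$.*

For the second theorem, fix $K\ge1$. A *weak driver of size* $\varepsilon\in[0,1/K]$ is an operator

$$-\sum_i\Gamma_i\hat\sigma^x_i+\hat C,\qquad \frac1N\sum_i|\Gamma_i|=\varepsilon,\qquad |\Gamma_i|\le K .$$

The catalyst $\hat C$ is a real combination of Pauli strings, each acting on between one and $K$ sites, and none flipping exactly one spin. At each site, the absolute coefficients of the strings acting there sum to at most $K\varepsilon$.

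An admissible path is *field-driven* if it has no ancillas and passes through a weak driver of every size in $(0,1/K]$. This condition concerns only the final stage of the anneal. It allows uniform fields, random fields [6], and fields switched off one at a time [8]. It also allows the usual catalysts $\pm s(1-s)N^{-1}\sum_{i<j}\hat\sigma^x_i\hat\sigma^x_j$, once the Hamiltonian is normalised as in eqn. (1).

**Theorem 2.** *Fix $h>0$ and $K$. For any sequence of field-driven paths, deterministic or random but independent of $G$, the probability that $\mathcal E_G$ is blocked tends to one as $N\to\infty$.*

From here on I work with $A=-\hat H$. Its largest eigenvalue is $F(A)$, and a corresponding unit eigenvector is a *top state*. The *deficit* of a state $\varphi$ is $F(A)-\langle A\rangle_\varphi$. Constants $c,C$ may depend on $h$, and on $K$ or $\kappa$ where these appear.

**Three instances that cannot all be annealed.** A *frame* is a pair of affine functions $x,y:\{\pm1\}^N\to[0,1]$ whose linear coefficients are at most $C_1/N$ in absolute value. The constant $C_1(h)$ is fixed after Lemma 2. The $\ell^1$ distances from $(x,y)$ to the corners $(0,0)$, $(1,0)$, $(0,1)$ are

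$$d_0=x+y,\qquad d_1=1-x+y,\qquad d_2=1+x-y .$$

Define

$$\begin{aligned}
q_0&=-x(1-x)-y(1-y)+6xy, & u_0&=1-x-y,\\
q_1&=-x(1-x)+2y(1-y)-3xy, & u_1&=x,\\
q_2&=2x(1-x)-y(1-y)-3xy, & u_2&=y,
\end{aligned}$$

and $Q=x(1-x)+y(1-y)+xy$. On the unit square, $0\le Q\le1$, and $Q$ vanishes only at the three corners above. Direct expansion gives

$$q_0+q_1+q_2=0,\qquad q_k\le-d_k+2d_k^2,\qquad q_k\le6Q. \tag{4}$$

Put $\omega=10^{-3}$ and $p_k=q_k-7Q+\omega u_k$. Then $|p_k|\le11$.

**Lemma 1.** *There are absolute constants $\delta_0,L_0>0$ such that the following holds. Take an admissible path, a frame, and an objective with $\|\mathcal E\|\le C_0N$. Suppose that at some $s_*$ there are states $\varphi_0,\varphi_1,\varphi_2$ with deficits at most $E$ and $\langle d_k\rangle_{\varphi_k}\le\delta_0$. Let $V_k$ be diagonal operators of norm at most $t$. If $L\ge L_0(1+E+t)$ and $N\ge12L$, then at least one of the three objectives $\mathcal E+Lp_k+V_k$ is blocked.*

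*Proof.* Suppose that none is. Then $A_k(s)=A(s)+Lp_k+V_k$ has a simple top eigenvalue $F_k(s)$, with top state $\psi_k(s)$. The probability $w_k(s)$ that $d_k>3/16$ in $\psi_k(s)$ is continuous in $s$.

*Each state lies in its valley at $s_*$.* We have $p_k\le\omega u_k-Q$, so $p_k$ attains its maximum $\omega$ only at the $k$th corner. Hence there are absolute constants such that $p_k\ge\omega-Cd_k$ everywhere and $p_k\le\omega-c$ when $d_k\ge3/16$. Using $\varphi_k$ as a trial state,

$$F(A)-E-t+L(\omega-C\delta_0)\le F_k\le F(A)+t+L(\omega-cw_k).$$

Thus $w_k(s_*)<\omega$ for suitable $\delta_0$ and $L_0$. Take also $L_0\ge1/\omega$.

*They cannot all lie there at $s=0$.* Let $\mathbf n_i=\boldsymbol\Gamma_i/|\boldsymbol\Gamma_i|$. Compare $\psi_k(0)$ with the product state along the $\mathbf n_i$, tensored with a ground state of $\hat D'$. This gives

$$\frac1N\sum_i\bigl(1-\langle\mathbf n_i\cdot\hat{\boldsymbol\sigma}_i\rangle\bigr)\le\frac{2C_0+4}{\Gamma_*}.$$

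Also $|\langle\sigma_i\rangle-n_i^z|^2\le2(1-\langle\mathbf n_i\cdot\hat{\boldsymbol\sigma}_i\rangle)$. Choose $\Gamma_*$ so large that these bounds force the three values of $\langle x\rangle$ to differ by at most $1/2$. If $w_0(0)$ and $w_1(0)$ were both at most $\omega$, two of these values would differ by more than $0.6$. By continuity, there is therefore an $s$ with $\max_kw_k(s)=\omega$. Fix this $s$.

*A barrier is present at this $s$.* Write $A_k=A^\circ+f_k+V_k$, where

$$A^\circ=A+L(\omega/3-7Q),\qquad f_k=L\bigl(q_k+\omega(u_k-1/3)\bigr).$$

The $f_k$ sum to zero. Let $\bar F$ be the mean of the $F_k$. Averaging the operator inequalities $A_k\le F_k$ gives $A^\circ\le\bar F+t$, and so

$$A_k\le\bar F+2\omega L+f_k. \tag{5}$$

By eqn. (4), $f_k\le L(\omega-d_k/2)$ where $d_k\le1/4$, and $f_k\le L(\omega+6)$ everywhere. Since $w_k\le\omega$, the expectation of eqn. (5) in $\psi_k$ gives $F_k\le\bar F+9\omega L$. This holds for all three $k$, so $F_k\ge\bar F-18\omega L$ as well. On vectors supported in $\{1/8\le d_k\le1/4\}$, eqn. (5) now yields

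$$A_k\le F_k+L(21\omega-1/16)\le F_k-1. \tag{6}$$

*The barrier forces a small gap.* Take $k$ with $w_k=\omega$, and drop the index. I use the localisation bound, proved in Methods: for a top state $\psi$ and a real function $\chi(\sigma)$,

$$\langle\chi\psi|F-A|\chi\psi\rangle\le\tfrac12\sum_{S\ne\emptyset}\|\hat D_S\|\,\|(\nabla_S\chi)\psi\|^2 . \tag{7}$$

Here $\nabla_S\chi$ is the change in $\chi$ when the spins in $S$ are flipped.

One term of the driver changes $d$ by at most $b=4rC_1/N$. Put $\ell=2b\sqrt{\Lambda N}$, and let $\mu(v)$ be the probability that $|d-3/16|\le v$. Let $\chi$ equal one on this set and fall linearly to zero over a further distance $\ell/2$. If $v+\ell\le1/16$, eqns. (6) and (7) give

$$\mu(v)\le\tfrac12\Lambda N(2b/\ell)^2\mu(v+\ell)=\tfrac12\mu(v+\ell).$$

Iterating, $\mu(\ell)\le4\cdot2^{-1/(16\ell)}$. Finally, take $\chi=\mathbf 1\{d>3/16\}$ in eqn. (7). The component of $\chi\psi$ orthogonal to $\psi$ has squared norm $\omega(1-\omega)$, so

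$$\omega(1-\omega)\,\Delta E\le\tfrac12\Lambda N\mu(\ell).$$

This implies eqn. (2) with $C_*=3000$ and $c_*=\ln2/(128C_1)$, a contradiction. ∎

**Competing valleys.** Lemma 1 needs distant states with deficits $O(1)$. They are found by applying small auxiliary fields. Let $A=\mathcal E_G-\hat D$, with $\hat D$ a fixed weak driver of size $\varepsilon$. Let $W_k=z_k\cdot\sigma/\sqrt N$, where $z_1,\dots,z_M$ are independent standard Gaussian vectors.

The $k$th *valley* is the top state $\varphi_k$ of $A+\tau W_k$. Its *centre* is $a_k=\operatorname{sgn}\langle\sigma\rangle_{\varphi_k}\in\{\pm1\}^N$, and its *width* is $\beta_k=N^{-1}\sum_i(1-|\langle\sigma_i\rangle_{\varphi_k}|)$. Lemma 6(c) in Methods gives

$$\mathbb E\beta_k\le C\sqrt\varepsilon. \tag{8}$$

**Lemma 2.** *There is $\eta=\eta(h)\in(0,1)$ with the following property. For all $M$, $K$ and $\delta>0$ there are $\tau,E,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and large $N$, with probability at least $1-\delta$ all $M$ valleys have deficit at most $E$ for $A$, and any two centres differ on at least $\eta N$ sites.*

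The proof is in Methods. Set $\nu=\lceil32/\eta^2\rceil$ and $C_1=\nu^2$.

**Lemma 3.** *Let $G,\tilde G$ be as in eqn. (3), let $\hat D$ be fixed, and let $\varphi$ be a state chosen from $\tilde G$ and independent randomness. Its deficits for $\mathcal E_G-\hat D$ and $\mathcal E_{\tilde G}-\hat D$ differ by at most $C$ in $L^1$.*

*Proof.* Given $\varphi$, the variable $\langle\mathcal E_{G'}\rangle_\varphi/\sqrt N$ is centred Gaussian with variance at most $1/2+h^2$. Hence $\mathbb E|\langle\mathcal E_G-\mathcal E_{\tilde G}\rangle_\varphi|\le C$. Let $F,\tilde F$ be the two top eigenvalues. Applying this bound to the top state for $\tilde G$ gives $\mathbb E(\tilde F-F)_+\le C$. Since $\mathbb EF=\mathbb E\tilde F$, it follows that $\mathbb E|F-\tilde F|\le2C$. ∎

The perturbations in Lemma 1 stay within the family of SK instances. The polynomial $Lp_k$ has quadratic coefficients $O(L/N^2)$ and linear coefficients $O(L/N)$. Consequently

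$$\mathcal E_G+Lp_k=\mathcal E_{G+v_k/\sqrt N}+\text{const},\qquad |v_k|\le CL, \tag{9}$$

where $v_k$ depends only on the frame and on $L$.

*Proof of Theorem 1.* Apply Lemma 2 to $\tilde G$, with $\hat D=0$ and $M=3$. The valleys are then classical configurations. Let $S_k$ be the set of sites where $a_k$ disagrees with the other two. The distance between $a_k$ and $a_l$ is $|S_k|+|S_l|$, so two of these sets have at least $\eta N/2$ elements. Relabel so that they are $S_1$ and $S_2$, and call the remaining centre $a_0$.

Let $x$ be the fraction of $S_1$ on which $\sigma$ agrees with $a_1$. Define $y$ likewise from $S_2$ and $a_2$. This is a frame, and $d_k(a_k)=0$.

Take $s_*=1$, and tensor each $|a_k\rangle$ with a ground state of the ancillas. The resulting deficits do not depend on the path. By Lemmas 2 and 3, the hypotheses of Lemma 1 hold for $\mathcal E_G$ with probability at least $1/2$, with $t=0$ and constants $E,L$ depending only on $h,\kappa$. Set $v_k=0$ if the construction of the frame fails. For some $k$, the instance $G+v_k/\sqrt N$ is then blocked with probability at least $1/6$.

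This instance arises from the shift $G'\mapsto G'+v_k/\kappa$. The path and $v_k$ are jointly independent of $G'$. The Gaussian change of measure and the Cauchy–Schwarz inequality give

$$\tfrac16\le\mathrm e^{C^2L^2/(2\kappa^2)}\,\mathbb P(\mathcal E_G\text{ is blocked})^{1/2}.\qquad∎$$

**From positive probability to probability one.** A single shift changes the Gaussian measure appreciably. A random choice among many orthogonal shifts hardly changes it. The next two lemmas supply such shifts, and are proved in the Supplementary Information.

Given a partition $\mathcal P$ of the sites, call two configurations $a,a'$ *balanced* if

$$\sum_{I\in\mathcal P}\Bigl|\sum_{i\in I}(a_i-a'_i)\Bigr|\le\eta N .$$

**Lemma 4.** *There is $M=M(\eta)$ such that the following holds for every partition $\mathcal P$. Among any $M$ configurations that are pairwise balanced and pairwise at distance at least $\eta N$, there are three, $a_0,a_1,a_2$, and a frame with $d_k(a_k)=0$. Both coefficient vectors of the frame sum to zero on every class of $\mathcal P$. They are constant on the classes obtained by refining $\mathcal P$ according to the signs of $a_0,a_1,a_2$.*

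**Lemma 5 (chaos).** *Fix $K,M,\tau,n$ and $\delta>0$. For every sufficiently small $\varepsilon>0$ there is $\varepsilon'\in(0,\varepsilon)$ such that the following holds for large $N$. Take at most $n$ fixed weak drivers of size at most $\varepsilon'$, with $M$ valleys each, and partition the sites by their sign patterns in all these centres. For any fixed weak driver of size $\varepsilon$, its $M$ centres are pairwise balanced with probability at least $1-\delta$.*

*Proof of Theorem 2.* It suffices to treat an arbitrary deterministic sequence of paths, since this gives uniformity over paths. Let $\mathcal A_t$ be the set of instances whose objective is within $t$, in operator norm, of the objective of an unblocked instance. Put

$$\bar P=\sup_{t\ge0}\limsup_{N\to\infty}\mathbb P(G\in\mathcal A_t).$$

I show that $\bar P\le\frac23\bar P$.

Fix $t$ and $\delta$, and use eqn. (3) with $\kappa=1$. Take $M$ from Lemma 4. By Lemmas 2 and 3, choose $\tau$ and $E$ so that, for any sufficiently weak driver, the valleys built from $\tilde G$ are separated and have deficits at most $E$ for $G$, except with probability $\delta$. Let $L=L_0(1+E+t)$, and let $v_*=CL$ be the bound in eqn. (9). Choose $n$ with $\mathrm e^{v_*^2}/n\le\delta^2$.

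Now choose $\varepsilon_1>\dots>\varepsilon_n$ successively by Lemma 5, with $\varepsilon_1$ small. Let $s_j$ be a point where the path is a weak driver of size $\varepsilon_j$, and build $M$ valleys there from $\tilde G$. Apply Lemma 4 at $s_j$, with the partition generated by the centres at $s_{j+1},\dots,s_n$. This gives a frame and shifts $v_{j0},v_{j1},v_{j2}$. Set these shifts to zero if the construction fails.

The selected valleys satisfy $\langle d_k\rangle_{\varphi_k}\le2C_1\beta_k$. By eqn. (8), for each $j$ the construction succeeds and Lemma 1 applies to $\mathcal E_G$ with probability at least $1-3\delta$.

For $j<j'$, the coefficient vectors of frame $j'$ are constant on the classes used for frame $j$. They are therefore orthogonal to those of frame $j$. The linear parts of $v_{jk}$ and $v_{j'k'}$ are then orthogonal. Their quadratic parts are orthogonal apart from the omitted diagonal entries. Hence $v_{jk}\cdot v_{j'k'}=O(L^2/N)$.

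The shifts are independent of $G'$. Shifting $G'$ by a uniformly chosen $v_{jk}$ produces the relative density

$$\varrho=\frac1{3n}\sum_{j,k}\mathrm e^{v_{jk}\cdot G'-|v_{jk}|^2/2},\qquad \mathbb E(\varrho-1)^2\le\frac{\mathrm e^{v_*^2}}n+o(1).$$

Therefore

$$\mathbb P(G\in\mathcal A_t)\le\frac1{3n}\sum_{j,k}\mathbb P\bigl(G+v_{jk}/\sqrt N\in\mathcal A_t\bigr)+\delta+o(1).$$

When Lemma 1 applies at $s_j$, at most two of the three shifted instances lie in $\mathcal A_t$. If any of them does, then $G\in\mathcal A_{t+22L}$. Thus $\limsup\mathbb P(G\in\mathcal A_t)\le\frac23\bar P+4\delta$. As $t$ and $\delta$ are arbitrary, $\bar P=0$. ∎

## Discussion

The obstruction does not depend on the order of the phase transition or on the signs of the driver's matrix elements. It rests on three facts: the Hamiltonian is linear in the instance, the driver flips few spins at once, and distant valleys compete at energies of order one. The last fails in the ferromagnets of refs. 8 and 9, which is why changes of path can succeed there.

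Some uncertainty about the instance is necessary. A designer who knows the optimum can pin the spins to it and release them, keeping the gap at least as large as the classical one. Theorem 1 shows that errors of relative size $N^{-1/2}$ already defeat every admissible design on a positive fraction of instances. It applies equally to a designer who knows the intended problem exactly, on hardware that implements it with errors of this size. The bound becomes empty when $\Lambda$ approaches $N$. It therefore does not constrain constructions in which the objective is a tiny perturbation of a universal adiabatic computation [15].

Several questions remain open. The probability $p$ supplied by the proof is very small. I have not shown that it tends to one for every instance-independent admissible path, only for field-driven ones. The proof uses $h>0$, does not count the bottlenecks, and does not show that the exponent $1/2$ is sharp. Finally, a small gap does not prevent a protocol from leaving the ground state and returning to it, or from finding an approximate optimum.

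## Methods

**Localisation.** Eqn. (7) is a discrete form of the IMS localisation formula [16], and its iteration in Lemma 1 is an Agmon-type estimate [17]. Since $A\psi=F\psi$, the left side of eqn. (7) equals $\frac12\langle[\chi,[\chi,A]]\rangle_\psi$. The bound follows from $[\chi,[\chi,\hat D_S]]=|\nabla_S\chi|\,\hat D_S\,|\nabla_S\chi|$.

**Response to Gaussian fields.** The next lemma collects standard arguments: convexity in a random field [18], perturbations of variance $1/N$ [19], and a sum-rule inequality [20].

**Lemma 6.** *Let $A=A_0+\sum_ih_i\sigma_i$ act on $N$ qubits. The $h_i$ are independent centred Gaussians of variance $v\ge h^2/2$, independent of $A_0$. Let $\psi$ be the top state, $m=\langle\sigma\rangle_\psi$, and $W=z\cdot\sigma/\sqrt N$ with $z$ an independent standard Gaussian vector.*

*(a) The difference $F(A+\tau W)-F(A)$ has mean at most $C\tau^2$ and $L^1$ norm at most $C(\tau+\tau^2)$. The top state of $A+\tau W$ has mean deficit at most $C\tau^2$ for $A$.*

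*(b) If a random state $\varphi$ has deficit $u$, then $\mathbb E\,|\langle\sigma\rangle_\varphi-m|\le C\sqrt{N\,\mathbb Eu}$, in the Euclidean norm.*

*(c) Suppose the off-diagonal part of $A_0$ comes from a weak driver, and put $\Lambda_i=|\Gamma_i|+K\varepsilon$. Then $\mathbb E(1-m_i^2)\le C\sqrt{\Lambda_i}$. The covariance matrix of $\sigma$ in $\psi$ has mean operator norm at most $C\sqrt N$.*

*(d) Separately, let $A=A_0+\xi O$, where $\|O\|\le2$ and $\xi$ is an independent Gaussian of standard deviation at least $b$. The values of $\langle O\rangle$ over all states of deficit at most $E$ lie in an interval of mean length at most $C\sqrt{E/b}$.*

*Proof.* In (a)–(c) the spectrum is almost surely simple, because its discriminant is a non-zero polynomial in the fields.

(a) The derivative of $F(A+\tau W)$ is $\langle W\rangle_\tau$, the expectation in its top state. Condition on $A_0$ and on the total fields $h_i'=h_i+\tau z_i/\sqrt N$. Gaussian regression gives

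$$\langle W\rangle_\tau=\frac{\tau}{Nv+\tau^2}\sum_ih'_i\langle\sigma_i\rangle_\tau+\zeta, \tag{10}$$

where $\zeta$ is conditionally centred Gaussian with variance at most one. Thus $\mathbb E\langle W\rangle_\tau\le C\tau$, and integration bounds the mean difference. The $L^1$ bound follows because the difference is at least $\tau\langle W\rangle_0$. The deficit is at most $\tau(\langle W\rangle_\tau-\langle W\rangle_0)$.

(b) Take $z$ independent of $(A,\varphi)$, and use both $\psi$ and $\varphi$ as trial states. This gives

$$\mathbb E_zF(A+\tau W)-F(A)\ge\frac{\tau\,|\langle\sigma\rangle_\varphi-m|}{\sqrt{2\pi N}}-u .$$

Apply (a) and optimise over $\tau$.

(c) The matrix $X_{ij}=\partial m_i/\partial h_j$ is positive semidefinite. Since $m_i$ is monotone in $h_i$ and bounded by one, $\mathbb EX_{ii}\le C$. For $O=w\cdot\sigma$, with excitation energies $\omega_n>0$,

$$\operatorname{Var}_\psi(O)^2\le\sum_n\omega_n|O_{n0}|^2\sum_n\frac{|O_{n0}|^2}{\omega_n}\le\Bigl(2K\sum_i\Lambda_iw_i^2\Bigr)\frac{w\cdot Xw}2 .$$

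The second step uses eqn. (7) and second-order perturbation theory. For the first claim, take $w$ to be a coordinate vector. For the second, use $w\cdot Xw\le\operatorname{Tr}X$ for unit $w$.

(d) Put $f(\xi)=F(A_0+\xi O)$. For any $t>0$, the variational principle confines $\langle O\rangle$ to an interval of length

$$\bigl[f(\xi+t)+f(\xi-t)-2f(\xi)+2E\bigr]/t .$$

Since $f$ is convex and 2-Lipschitz, its second difference is non-negative and has integral at most $4t^2$. The mean length is at most $Ct/b+2E/t$. Optimise over $t$. ∎

**Input from the Parisi formula.** I use the zero-temperature Parisi formula [21], as stated for random fields in Theorem 1 of ref. 22. Multiply the couplings by $\lambda>0$, and let the fields be independent copies of a variable $h_1$ with finite second moment. Then $N^{-1}\max\mathcal E$ converges in probability to

$$\min_\gamma\Bigl\{\mathbb E\,\Phi_\gamma(0,h_1)-\frac{\lambda^2}2\int_0^1q\gamma(q)\,\mathrm dq\Bigr\}. \tag{11}$$

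The minimum is over non-negative, non-decreasing, integrable $\gamma$ on $[0,1)$, and it is attained. The function $\Phi_\gamma(q,x)$ is 1-Lipschitz in $x$ and solves

$$\partial_q\Phi+\tfrac{\lambda^2}2\bigl(\partial_x^2\Phi+\gamma\,(\partial_x\Phi)^2\bigr)=0,\qquad\Phi(1,x)=|x| .$$

For any state, define

$$e_J=N^{-3/2}\sum_{i<j}J_{ij}\langle\sigma_i\sigma_j\rangle,\qquad e_h=\frac1{hN}\sum_ig_i\langle\sigma_i\rangle .$$

**Lemma 7.** *There are $\alpha_h>\alpha_J>0$ and $\varepsilon_*>0$, depending only on $h$, such that with probability tending to one every state with $\langle\mathcal E_G\rangle\ge\max\mathcal E_G-\varepsilon_*N$ has $e_J\le\alpha_J$ and $e_h\ge\alpha_h$.*

*Proof.* Let $e(\lambda,h)$ be the limit (11) for Gaussian fields. Let $e=e(1,h)$, with minimiser $\gamma$.

First, $\gamma\ne0$. For the trial function $a\mathbf 1_{[1-t,1)}$, one has $\Phi(1-t,x)=a^{-1}\ln\mathbb E_z\mathrm e^{a|x+\sqrt tz|}$. The derivative of the functional at $a=0$ is

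$$\tfrac12\mathbb E_x\operatorname{Var}_z|x+\sqrt tz|-\tfrac12(t-t^2/2),\qquad x\sim\mathcal N(0,h^2+1-t).$$

The variance is at most $t$, and at most $(1-c)t$ when $|x|\le\sqrt t$. The derivative is therefore at most $t^2/4-ct^{3/2}$, which is negative for small $t$. Hence $\mathcal I=\int_0^1(1-q)\gamma(q)\,\mathrm dq>0$.

Next take $\lambda^2=1+t$ and field variance $h^2-t$. Use the trial function $q\mapsto\gamma(1-(1+t)(1-q))$, with $\gamma$ extended by zero to negative arguments. The first term of eqn. (11) is unchanged, because the added interval of pure diffusion restores the missing variance $t$. Computing the second term gives

$$e\bigl(\sqrt{1+t},\sqrt{h^2-t}\bigr)\le e-\frac{t\mathcal I}{2(1+t)} .$$

With probability tending to one, $e_J$ and $e_h$ are bounded, and every state in the lemma satisfies

$$e-\varepsilon_*-o(1)\le e_J+h^2e_h\le e+o(1),$$

$$\sqrt{1+t}\,e_J+h\sqrt{h^2-t}\,e_h\le e-\frac{t\mathcal I}{2(1+t)}+o(1).$$

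Subtracting gives $e_h-e_J\ge\mathcal I-Ct-2\varepsilon_*/t-o(1)$. Choose $t$, and then $\varepsilon_*<\mathcal I/4$, so that this is at least $\mathcal I/2$. The claim follows with $\alpha_J=e/(1+h^2)$ and $\alpha_h=(e+\mathcal I/4)/(1+h^2)$. ∎

**Proof of Lemma 2.** The deficits are controlled by Lemma 6(a). For separation, I show that a random field gains more energy than any one valley can supply.

Take $\varepsilon$ so small that $\|\hat D\|\le\varepsilon_*N/4$. Apply Lemma 7 to the instance with the perturbed fields, whose variance differs from $h^2$ by $O(1/N)$. Eqn. (10) gives $\mathbb E(\alpha_h\tau-\langle W\rangle_\tau)_+\le1+o(1)$. After integration,

$$\mathbb E\bigl(\tfrac12\alpha_h\tau^2-F(A+\tau W)+F(A)\bigr)_+\le\tau+o(1). \tag{12}$$

Let $V=N^{-1}\sum_{i<j}J'_{ij}\sigma_i\sigma_j$, with fresh standard Gaussians $J'_{ij}$. The same regression, applied to the couplings, gives

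$$\mathbb E\bigl(F(A+\tau V)-F(A)-\tfrac12\alpha_J\tau^2\bigr)_+\le\tau+o(1). \tag{13}$$

Choose $\eta\in(0,1/10)$ so that $\theta=1-5\eta$ satisfies $\alpha_J/\theta^2<\alpha_h$. Put $\tau'=\tau/\theta$, $R=a_1\cdot\sigma/N$ and $W=W_2$. Let $\mathcal B$ be the event that $\varphi_2$ gives probability at least $1/2$ to $\{R\ge1-3\eta\}$. If $a_1,a_2$ differ on fewer than $\eta N$ sites and $\beta_2\le\eta/2$, then $\mathcal B$ occurs.

Let $\chi(R)$ rise linearly from zero at $1-4\eta$ to one at $1-3\eta$. Put $\chi_1=\chi\sqrt{\theta/R}$ and $\chi_2=\chi\sqrt{1-\theta/R}$. Both are Lipschitz in $R$, so eqn. (7) for $A+\tau W$ has right side $O(1/N)$ for each. Add the two bounds, and use $\chi_1^2+\chi_2^2=\chi^2$ and $\tau\chi^2W=\tau'\chi_1^2RW$. On $\mathcal B$ we may divide by $\|\chi\varphi_2\|^2\ge1/2$, obtaining

$$F(A+\tau W)\le\max\{F(A),F(A+\tau'RW)\}+O(1/N). \tag{14}$$

It remains to compare $RW$ with $V$. Condition on $G$ and $z_1$. Let $\mathbf e=a_1/\sqrt N$, and let $\Pi$ project onto $\mathbf e^\perp$. Complete $J'$ to a symmetric Gaussian matrix with diagonal variance two. Up to a centred constant,

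$$V=\frac{R\,(\Pi J'\mathbf e)\cdot\sigma}{\sqrt N}+\frac{R^2}2\,\mathbf e\cdot J'\mathbf e+\frac{\Pi\sigma\cdot J'\Pi\sigma}{2N}.$$

The three terms are independent and centred. The first has the law of $RW-(z_2\cdot\mathbf e)R^2$. By Jensen's inequality,

$$\mathbb E_{z_2}F(A+\tau'RW)\le\mathbb E_{J'}F(A+\tau'V)+\tau'.$$

Moreover $F(A+\tau'RW)$ is $\tau'$-Lipschitz in $z_2$, so its conditional standard deviation is at most $\tau'$. With eqn. (13),

$$\mathbb E\bigl(F(A+\tau'RW)-F(A)-\tfrac12\alpha_J\tau'^2\bigr)_+\le3\tau'+o(1).$$

Together with eqns. (12) and (14), Markov's inequality gives $\mathbb P(\mathcal B)\le C/\tau+o(1)$. Take $\tau$ large, control the widths by eqn. (8), and sum over pairs. ∎

## Supplementary Information

**Balanced frames: proof of Lemma 4.** For three configurations $a,b,c$ and a class $I$, let $n_I^\pm$ count the sites of $I$ where $a_i=\pm1$ and $b_i=c_i=\mp1$. Put

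$$w(a;b,c)=\sum_I\min(n_I^+,n_I^-).$$

Take one of the given configurations, $a$, and $\nu$ others, $b_1,\dots,b_\nu$. I claim that $w(a;b_k,b_l)\ge N/\nu^2$ for some $k<l$.

Let $I_k^\pm$ be the set of sites of $I$ where $a_i=\pm1$ and $b_{k,i}=\mp1$. Separation and balance give $\sum_I\min(|I_k^+|,|I_k^-|)\ge\eta N/4$. By Cauchy–Schwarz, $\sum_I|I_k^+||I_k^-|/|I|\ge\eta^2N/16$. Inclusion–exclusion for the rectangles $I_k^+\times I_k^-\subset I\times I$ gives

$$\sum_k|I_k^+||I_k^-|\le|I|^2+|I|\sum_{k<l}\min\bigl(|I_k^+\cap I_l^+|,|I_k^-\cap I_l^-|\bigr).$$

Divide by $|I|$ and sum over classes. The result is $2N\le N+\sum_{k<l}w(a;b_k,b_l)$, which proves the claim.

Now order the $M$ configurations. Colour each triple $a<b<c$ by two bits, recording whether $w(a;b,c)\ge N/\nu^2$ and whether $w(c;a,b)\ge N/\nu^2$. For $M$ large, Ramsey's theorem gives a monochromatic family of size $\nu+1$. Applying the claim to its first and last members shows that both bits are true. Take a triple from this family, call its outer members $a_1,a_2$, and call the middle one $a_0$.

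Consider the sites where $a_1$ disagrees with the other two. In class $I$, give those with $a_{1,i}=\pm1$ the weight $\min(n_I^+,n_I^-)/n_I^\pm\le1$. The total weight is at least $2N/\nu^2$. Let $x$ be the weighted fraction of these sites on which $\sigma$ agrees with $a_1$, and define $y$ likewise from $a_2$. This frame has all the stated properties. ∎

**Chaos: proof of Lemma 5.** The idea is that part of the disorder acts as a random field multiplied by the depolarisation of a set of strongly pinned spins. This field is almost invisible to the weaker drivers, but large for the stronger one.

Write $g=(g^{(1)}+g^{(2)})/\sqrt2$, with independent standard parts. For a large constant $B$, let

$$U=\{i:\ B\le hg_i^{(1)}/\sqrt2\le B+1\},\qquad \bar\sigma_U=\frac1{|U|}\sum_{i\in U}\sigma_i .$$

Then $|U|/N\to\rho>0$, and I discard the exponentially rare event $|U|<\rho N/2$. Lemma 6 applies conditionally on $g^{(1)}$. The parameters are chosen in the order $\varepsilon,B,b,\varepsilon'$, with $b$ introduced in Step 3.

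*Step 1: the pinned spins under the weaker drivers.* Add $t$ to the fields on $U$, and let $e(t)$ be the limit (11). This function is convex. It is bounded above, with equality at $t=0$, by the functional evaluated at the minimiser for $t=0$. That upper bound is differentiable in $t$, because the fields have a Gaussian component. Hence $e'(0)$ exists. Put

$$\mu=e'(0)/\rho,\qquad Y=\mu-\bar\sigma_U .$$

Comparison with $e(\pm t)$ shows that, with probability tending to one, $|Y|$ is as small as desired on all configurations within a sufficiently small multiple of $N$ of the maximum. A valley of a driver of size at most $\varepsilon'$ has $\max\mathcal E_G-\langle\mathcal E_G\rangle\le C\varepsilon'N+o(N)$. By Markov's inequality, uniformly over these valleys,

$$\lim_{\varepsilon'\to0}\limsup_{N\to\infty}\mathbb E\langle Y^2\rangle=0. \tag{S1}$$

Furthermore,

$$1-\mu\le C\mathrm e^{-cB^2}. \tag{S2}$$

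To see this, omit the field $h_i=hg_i$ at a site $i\in U$. Let $\Delta_i$ be the maximum with $\sigma_i=-1$ minus the maximum with $\sigma_i=+1$. It is an odd, 2-Lipschitz function of the row $(J_{ij})_j$. The true optimum has $\sigma_i=-1$ only if $\Delta_i\ge2h_i$. Gaussian concentration bounds the probabilities of $\Delta_i\ge B$ and of $h_i\le B/2$, which proves eqn. (S2).

*Step 2: the stronger driver depolarises them.* Let $\varphi$ be a valley of the driver of size $\varepsilon$. In this step, $A$ and $h_i$ include its auxiliary field, and $F=F(A)$. For $i\in U$, decompose according to $\sigma_i=\pm1$:

$$A=\begin{pmatrix}A_+&T\\T^\dagger&A_-\end{pmatrix},\qquad T=\Gamma_i+T',\qquad\|T\|\le C .$$

The eigenvalue equations are $(F-A_+)\varphi_+=T\varphi_-$ and $(F-A_-)\varphi_-=T^\dagger\varphi_+$. Put $\pi_i=\|\varphi_-\|^2$ and $\Theta_i=\langle\varphi_+|F-A_-|\varphi_+\rangle$. Cauchy–Schwarz for the non-negative form $F-A_-$ gives

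$$|\langle\varphi_+|T^\dagger|\varphi_+\rangle|^2\le\Theta_i\langle\varphi_-|T^\dagger|\varphi_+\rangle\le C\Theta_i\sqrt{\pi_i}.$$

Consequently

$$|\Gamma_i|\le C(1+\Theta_i)^{1/2}\pi_i^{1/4}+|\langle\varphi_+|T'|\varphi_+\rangle| . \tag{S3}$$

To bound $\Theta_i$, let $\ell_i=N^{-1/2}\sum_{j\ne i}J_{ij}\sigma_j$. We have $A_+-A_-=2h_i+2\ell_i+O(1)$ and $\langle\varphi_+|F-A_+|\varphi_+\rangle\le C$. Since $F(A_+)\le F$, it follows that

$$\Theta_i\le C+2|h_i|+2\,|F(A_++\ell_i)-F(A_+)| .$$

The operator $A_+-\ell_i$ is independent of the row $(J_{ij})_j$. Lemma 6(a), used with amplitudes one and two, gives $\mathbb E[\Theta_i\mid g^{(1)}]\le CB$.

Each Pauli string contributing to $T'$ flips some other spin $j$. Its expectation in $\varphi_+$ is at most $(1-\langle\sigma_j\rangle_\varphi^2)^{1/2}$ in modulus. By Lemma 6(c), this has conditional mean at most $C\Lambda_j^{1/4}$. Sum over strings, using the bound $K\varepsilon$ at each site. The conditional means of the last term in eqn. (S3) are then bounded by deterministic numbers, uniformly bounded in $i$, whose average over all sites is at most $C\varepsilon^{5/4}$.

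The set $U$ samples the sites independently, so averages of bounded deterministic numbers over $U$ agree with their full averages up to $o(1)$. Average eqn. (S3) over $U$, and apply the inequalities of Hölder and Markov. For $\varepsilon$ small, all $M$ valleys satisfy $|U|^{-1}\sum_{i\in U}\pi_i\ge c'/B^2$, except with probability $\delta/4$. Here $c'>0$ depends on $\varepsilon,M,\delta$, but not on $B$.

Now $\langle Y\rangle=\mu-1+2|U|^{-1}\sum_{i\in U}\pi_i$. By eqn. (S2), we can fix $B$ so large that, on the same event,

$$\langle Y\rangle_{\varphi_k}\ge c'/B^2\qquad(k=1,\dots,M). \tag{S4}$$

*Step 3: a hidden random field.* Condition on $g^{(1)}$, and write $\Xi=(J,g^{(2)})$. For $b\ge1$ and $\xi\in\mathbb R^N$, define the quadratic polynomial

$$\mathcal N_\xi(\sigma)=b\,Y(\sigma)\,\frac{\xi\cdot\sigma}{\sqrt N}.$$

Up to a scalar linear in $\xi$, adding $\mathcal N_\xi$ to the objective is a shift $\Xi\mapsto\Xi+\Psi\xi$. Explicitly,

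$$(\Psi\xi)_{ij}=-\frac b{|U|}\bigl(\mathbf 1_U(i)\xi_j+\mathbf 1_U(j)\xi_i\bigr),\qquad(\Psi\xi)_j=\frac{\sqrt2\,b\mu}{h\sqrt N}\,\xi_j .$$

Thus $\|\Psi\|^2\le C_Bb^2/N<1$ for large $N$. We may therefore write $\Xi=\Xi_0+\Psi\xi$, where $\xi$ is standard Gaussian and $\Xi_0$ is an independent Gaussian with covariance $1-\Psi\Psi^*$. Let $\Xi^\circ=\Xi_0+\Psi\xi^\circ$, with $\xi^\circ$ an independent copy of $\xi$.

Take a valley of one of the weaker drivers. Let $\varphi^\circ$ be the corresponding valley for $\Xi^\circ$, built with the same auxiliary field. Let $u\ge0$ be its deficit for the original operator, including that field. The two top eigenvalues have equal means, $\xi$ is independent of $\varphi^\circ$, and $\mathbb E[\xi^\circ\mid\Xi^\circ]=\Psi^*\Xi^\circ$. Hence

$$\mathbb Eu=\mathbb E\langle\mathcal N_{\Psi^*\Xi^\circ}\rangle_{\varphi^\circ}\le C_Bb^2\bigl(\mathbb E\langle Y^2\rangle_{\varphi^\circ}\bigr)^{1/2}.$$

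The inequality uses $\mathbb E|\Psi^*\Xi^\circ|^2\le N\|\Psi\|^2$. By eqn. (S1), Lemma 6(b) and eqn. (8), the two versions of each weaker centre differ on an expected fraction of sites that vanishes as $\varepsilon'\to0$, for fixed $b$.

Let $\mathcal P$ be the partition in the lemma, and $\mathcal P^\circ$ its version for $\Xi^\circ$. Label classes by their sign patterns. The two labellings agree outside a fraction of sites that vanishes in the same sense. The partition $\mathcal P^\circ$ has at most $2^{Mn}$ classes and does not depend on $\xi$.

*Step 4: balance.* For a non-empty class $I$ of $\mathcal P^\circ$, put $S_I=N^{-1}\sum_{i\in I}\sigma_i$. The component of $\xi$ along $\mathbf 1_I$ multiplies the operator $YS_I$ by an independent Gaussian of standard deviation $b\sqrt{N/|I|}\ge b$. Likewise, the component of $g^{(2)}$ along $\mathbf 1_U$ multiplies $\bar\sigma_U$ by a Gaussian of standard deviation $h\sqrt{|U|/2}$.

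By Lemma 6(a), the $M$ valleys of the stronger driver have deficits at most some $E'$, independent of $b$, except with probability $\delta/4$. On that event, Lemma 6(d) shows that their values of $\langle YS_I\rangle$ lie in an interval of mean length at most $C\sqrt{E'/b}$. It also shows that their values of $\langle Y\rangle$ differ by $o(1)$. By Lemma 6(c), $\langle YS_I\rangle=\langle Y\rangle\langle S_I\rangle+o(1)$ in each valley, in probability.

Divide by the lower bound (S4), and choose $b$ large. Except with a further probability $\delta/4$,

$$\sum_{I\in\mathcal P^\circ}\bigl|\langle S_I\rangle_{\varphi_k}-\langle S_I\rangle_{\varphi_l}\bigr|\le\eta/3\qquad\text{for all }k,l .$$

Replacing the valleys by their centres adds at most $\beta_k+\beta_l$. Replacing $\mathcal P^\circ$ by $\mathcal P$ adds at most four times the fraction of relabelled sites. The first error is controlled by eqn. (8) and the initial choice of $\varepsilon$, and the second by Step 3 and the final choice of $\varepsilon'$. Both are at most $\eta/3$ for all pairs, except with probability $\delta/4$. The centres are therefore pairwise balanced. ∎
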